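# How Long Must a Rollout Buffer Be? An Exponential-to-Polynomial Threshold for RLVR with Linear Softmax Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. (2026) showed that enlarging the FIFO buffer of a rollout scheduler never lowers its best attainable performance. We determine how much it can help. We study clipped group-relative gradient ascent on linear softmax policies, with step size $\eta$, no KL term and a fixed number of prompts. Each prompt has a correct response that is separable with margin $\gamma$. The base model produces this response with constant probability and also fails with constant probability.

For sequence-level importance ratios and $\gamma^{O(1)}\le\eta\le1/\log(1/\gamma)$, the worst-case training time of the best instance-aware scheduler has a threshold. It is $e^{\Theta(1/\gamma)}$ when the buffer holds at most $c/(\eta\gamma^2)$ rounds, and $\Theta(1/(\eta\gamma^2))$ when it holds at least $C/(\eta\gamma^2)$ rounds. The lower bounds also hold for token-level GRPO. We further construct two-parameter instances on which a constant-factor increase in buffer length raises the best accuracy of Lu et al.'s scheduler class from nearly zero to nearly one.

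## 1 Introduction

Reinforcement Learning with Verifiable Rewards (RLVR) trains a language model by comparing several responses to the same prompt. Standard pipelines use each rollout once. Lu et al. (2026) keep the last $L$ rounds of rollouts and let a scheduler choose among them using ten statistics, including advantage, length, entropy, age and usage count. They support this design with a buffer theorem (their Theorem 5.3): the performance of the best scheduler is nondecreasing in $L$.

That theorem is proved by letting the larger buffer ignore its older contents. It therefore leaves open whether replay can do anything that careful selection of fresh rollouts cannot, and how long the buffer must be to do it.

One might expect a small gain when the base model already finds a good solution to every prompt and a single policy can represent all these solutions. We show that the gain can be exponential. While a prompt is mastered, all its advantages vanish. Training on other prompts can then replace its good solution by another accepted response, and no fresh rollout opposes the change. When the replacement later gives way to a wrong answer, the good solution has become exponentially rare. A rollout recorded before mastery still has a positive advantage and can prevent this loss, provided that it has not been evicted.

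Our contributions concern linear softmax policies trained by plain gradient ascent without a KL term.

- **A lower bound for every scheduler.** On an instance with margin $\gamma$, buffers of length at most $c/(\eta\gamma^2)$ need $e^{\Omega(1/\gamma)}$ rounds. The scheduler may know the instance, reweight rollouts and skip updates.
- **A matching upper bound.** For sequence-level ratios and $\eta\le1/\log(1/\gamma)$, a buffer of length $C/(\eta\gamma^2)$ lets an instance-aware scheduler solve every instance in our class in $O(1/(\eta\gamma^2))$ rounds. This time is optimal. Permanently storing one rollout per prompt also suffices.
- **A nearly maximal jump in the buffer theorem.** A constant-factor increase in $L$ can raise the best accuracy from at most $\varepsilon$ to at least $1-\varepsilon$. The successful scheduler is a fixed function of five of Lu et al.'s ten statistics.

## 2 Related Work

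### 2.1 Replay for RLVR

Arnal et al. (2026) bound the rate at which uniform FIFO replay approaches a stationary point, and optimize this bound against the cost of generation. We study attainable accuracy and optimize over all selection rules.

Forgetting during RL post-training is documented by Qin et al. (2026) and Shen et al. (2026). Qin et al. note that all-correct groups give no corrective signal. To preserve solution modes, d'Aliberti et al. (2026) and Li, Galhotra and Cardie (2026) replay stored successes. The observation about mastered prompts and the idea of storing successes thus precede this paper. To our knowledge, the exponential separation between buffer lengths and the location of the threshold are new.

### 2.2 Policy Gradient Theory

We take the linear autoregressive model and margin condition from Mousavi-Hosseini and Erdogdu (2026). They assume a unique correct response and prove polynomial rates on prompts that the base model covers. Their exponential barrier comes from prompts on which the initial policy almost never succeeds, as does the on-policy lower bound of Setlur et al. (2026). In our instances, the initial policy finds every desired response with constant probability. Li et al. (2021) prove exponential lower bounds for softmax policy gradient in discounted MDPs. Our instances have one decision per response, and the bound holds under arbitrary data selection.

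Our upper bound combines the perceptron argument (Novikoff, 1962), switching between objective and constraint steps (Polyak, 1967), and the last-iterate argument of Shamir and Zhang (2013).

## 3 Problem Formulation

### 3.1 Preliminary

**Policy.** There are $n$ equally likely prompts and a binary verifier. Responses have at most $H$ tokens. After a prefix $\sigma$, which includes the prompt, the policy chooses among finitely many admissible tokens:
$$\pi_\theta(a\mid\sigma)\propto\pi_0(a\mid\sigma)\exp\langle\theta,\psi(\sigma,a)\rangle,\qquad\|\psi(\sigma,a)\|\le1.$$
Training starts at $\theta_0=0$. The mean accuracy is $J(\theta)$.

**Rollouts.** Round $t$ draws $B$ prompts independently and samples $G\ge2$ responses to each from $\pi_{\theta_{t-1}}$. The advantage $A$ is the reward standardized within its group. It is zero in unanimous groups. Otherwise it is positive exactly for accepted responses, and $G^{-1/2}\le|A|\le G^{1/2}$.

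A rollout $\xi$ with prompt $q$, response $o$ and generating parameter $\theta'$ has gradient
$$g_\xi(\theta)=\frac{A\rho}{|o|}\,\mathbb I[\xi\text{ is not clipped}]\,\nabla\log\pi_\theta(o\mid q),\qquad\rho=\left(\frac{\pi_\theta(o\mid q)}{\pi_{\theta'}(o\mid q)}\right)^{\kappa}.\tag{1}$$
It is clipped if $A>0$ and $\rho>1+\epsilon_{\rm high}$, or if $A<0$ and $\rho<1-\epsilon_{\rm low}$. Both clipping parameters lie in $(0,1]$.

All results hold for either $\kappa=1/|o|$ or $\kappa=1$. The first choice is GSPO (Zheng et al., 2025). The second is GRPO (Shao et al., 2024) whenever only the first token is random, as in all our examples.

### 3.2 Schedulers and Instances

The buffer $\mathcal C_t$ contains the rollouts of rounds $t-L+1,\dots,t$.

**Definition 3.1 (Scheduler).** A *scheduler* chooses weights $\lambda_\xi\ge0$ with $\sum_\xi\lambda_\xi\le1$, using the history and full knowledge of the instance. It then sets
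$$\theta_t=\theta_{t-1}+\eta\sum_{\xi\in\mathcal C_t}\lambda_\xi\,g_\xi(\theta_{t-1}).$$
A *score scheduler* puts weight one on a rollout that maximizes a fixed function of the ten statistics of Lu et al.

General schedulers include both the intra-group and the global selection of Lu et al., for every subset size. Score schedulers are the single-rollout class of their buffer theorem. As in its proof, we allow any function of the statistics.

Let $\Phi(L)$ and $\varphi(L)$ be the suprema of $\mathbb E[\max_{t\le T}J(\theta_t)]$ over general and score schedulers, respectively. Thus $\varphi\le\Phi$. Lu et al. express a checkpoint's performance through their scheduler reward. We use its accuracy.

**Definition 3.2 (Solvable instance).** An instance is *$(\gamma,\delta)$-solvable* if each prompt $q$ has an accepted *reference response* $o_q^*$ and the following hold.

1. There is one unit vector $u$ such that $\langle u,\psi(\sigma,a^*)-\psi(\sigma,a)\rangle\ge\gamma$ at every prefix $\sigma$ of every reference. Here $a^*$ is the next reference token and $a$ is any other admissible token.
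2. On each prompt, the base model produces the reference with probability at least $\delta$ and fails with probability at least $\delta$.

The verifier may accept other responses too. We write $p_q(\theta)=\pi_\theta(o_q^*\mid q)$.

**Definition 3.3 (Training time).** $T^*(L)$ is the least $T$ such that, on every $(\gamma,\delta)$-solvable instance with the given $n$ and $H$, some scheduler attains $\max_{t\le T}J(\theta_t)\ge1-\delta$ with probability at least $1-\delta$.

Throughout, $n\ge2$ and $0<\delta\le1/25$. Positive constants $c,C$ depend only on $n,H,G,\delta$ and may change between occurrences.

## 4 Methodology

### 4.1 The Hard Instance

Let $W$ be large, let $\theta=(x,y)\in\mathbb R^2$, and set
$$b=\log\frac1{2\delta},\qquad s_i=\tfrac14(4W)^{1-i},\qquad X_i=s_ix,\qquad Y_i=s_iy.$$
In the instance $\mathcal I(n,W)$, prompt $i$ has five responses, determined by their first token. With $(X,Y)=(X_i,Y_i)$, their logits are:

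| Response $k$ | Logit $z_k$ | Verifier |
|---|---|---|
| 0 | $b-X$ | rejects |
| 1 (reference) | $0$ | accepts |
| 2 | $X-Y-W$ | accepts |
| 3 | $2X-Y-3W$ | accepts |
| 4 | $3X-Y-6W$ | rejects |

Non-reference responses have length one. References may be padded with deterministic tokens.

The features have norm at most $\sqrt{10}/4$. The vector $u=(1,4)/\sqrt{17}$ gives prompt $i$ margin $s_i/\sqrt{17}$. For large $W$, we have $p_i(0)\in[\delta,2\delta]$, and the base model fails with probability at least $1/2$. The instance is therefore $(s_n/\sqrt{17},\delta)$-solvable.

Along $y=0$, the most likely response runs through $0,1,2,3,4$ as $X$ grows. Each prompt is lost before the next is learned, so solving two of them requires moving $y$. However, the reference has a substantial $y$-gradient only once it competes with response 2, near $X=W$. By then the prompt has produced only unanimous groups for a long time.

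### 4.2 The Anchor Scheduler

This scheduler applies to every solvable instance. It first skips rounds until each prompt has produced a reference rollout with $A>0$, and keeps one as that prompt's *anchor*. Define the convex function
$$f(\theta)=\max_q\log\frac{p_q(0)}{p_q(\theta)}.$$
Until $J(\theta)\ge1-\delta$, each later round does one of the following.

- **Repair.** If $f(\theta)>0$, train on the anchor of a maximizing prompt.
- **Progress.** Otherwise, train on a fresh reference rollout with $A>0$ from a prompt whose accuracy is below $1-\delta$. Skip the round if there is none.

### 4.3 A Score Scheduler for the Hard Instance

Pad the reference of prompt $i$ to length $n+2-i$, so that $H=n+1$. Let $e_0$ be the binary entropy of $\delta/2$. Call a rollout *eligible* if it has age zero, $A>0$, $|o|\ge2$, and mean token entropy at least $e_0/|o|$. Define
$$\text{score}=\begin{cases}(n+2)\cdot\text{usage count}&\text{if the age is odd},\\|o|&\text{if the rollout is eligible},\\0&\text{otherwise}.\end{cases}\tag{2}$$
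Ties are broken arbitrarily. This rule alternates between fresh references and previously used ones.

## 5 Theoretical Analysis

We first locate the buffer length at which training becomes efficient. All proofs are in Appendix A.

**Theorem 5.1.** *Fix $n,H,G,B,\delta$. There are $c,C>0$ such that, for all sufficiently small $\gamma$ and all $0<\eta\le1/\log(1/\gamma)$,*
$$e^{c/\gamma}\le T^*(L)\le\frac{e^{C/\gamma}}{\eta}\qquad\text{if }1\le L\le\frac{c}{\eta\gamma^2},$$
$$\frac{c}{\eta\gamma^2}\le T^*(L)\le\frac{C}{\eta\gamma^2}\qquad\text{if }L\ge\frac{C}{\eta\gamma^2}.$$

When $\eta\ge\gamma^{O(1)}$, the first line reads $T^*(L)=e^{\Theta(1/\gamma)}$. To avoid exponential worst-case time, a FIFO buffer must then hold a constant fraction of an entire optimal run. Beyond the threshold, more storage saves at most a constant factor.

The exponential lower bound does not use the law by which prompts are drawn. It therefore also holds under any curriculum, including one that regenerates rollouts for mastered prompts in every round.

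The next theorem concerns the performance ceiling in the buffer theorem.

**Theorem 5.2.** *Fix $n,G,\delta$, and pad $\mathcal I(n,W)$ as in Section 4.3. There is $C>0$ such that the following holds for all sufficiently large $W$. Suppose that*
$$0<\eta\le\frac1{2\sqrt G},\qquad T\ge\frac{CW^{2n-2}}{\eta},\qquad B\ge C\log T,\qquad TBG\le e^{W/40}.$$
*Then*
$$\varphi(L)\le\Phi(L)\le\frac1n+7\delta\quad\text{if }L\le\frac{W^2}{\eta\sqrt G},\qquad\qquad\varphi(L)\ge1-2\delta\quad\text{if }L\ge\frac{CW^2}{\eta}.$$

Consequently, for each $G$ and $\varepsilon>0$ there is a constant $K$ with this property: for every large $L$, some instance, batch size and horizon satisfy $\varphi(L)\le\varepsilon$ and $\varphi(KL)\ge1-\varepsilon$. The ceiling can stay almost flat over an arbitrarily long range of buffer lengths and then rise by almost the largest possible amount.

Finally, the barrier requires both eviction and a verifier that accepts several responses.

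**Theorem 5.3.** *Under the hypotheses of Theorem 5.1, an instance-aware scheduler with $L=1$ attains accuracy $1-\delta$ within $C/(\eta\gamma^2)$ rounds, with probability at least $1-\delta$, in either of the following cases:*

1. *It may also store one rollout per prompt permanently.*
2. *The reference is the only accepted response to each prompt.*

## 6 Conclusion

For linear softmax policies, replay can provide a signal that no selection of recent rollouts reproduces, because an old success keeps its advantage after the prompt is mastered. We determined the FIFO length needed to exploit this signal, up to constant factors.

Our upper bounds, like the buffer theorem, concern the best scheduler for an instance. They do not show that a bandit algorithm learns that scheduler. The general upper bound does not cover token-level ratios with several random tokens, and the lower bounds do not cover KL penalties or adaptive optimizers.

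## A Proof of Theorems

### A.1 Lemmas for Short Buffers

Consider prompt $i$ of $\mathcal I(n,W)$, with any padding. Let $P_k$ be the probability of response $k$, and let $Q=P_2+P_3+P_4$. Then $P_k\le e^{z_k-z_l}$ for every $l$, and
$$\nabla_\theta\log P_k=s_i\Big(\sum_l(k-l)P_l,\;Q-\mathbb I[k\ge2]\Big).\tag{3}$$
For large $W$,
$$X\le1,\ Y\ge-1\quad\Longrightarrow\quad1-P_0\le e^{1-b}+Ce^{-W}\le6\delta.\tag{4}$$
Put $\tau=e^{-W/20}$ and $\nu=e^{-W/8}$, and call $\{|y|\le1\}$ the *strip*.

**Lemma A.1.** *Let $W$ be large. Consider a rollout with $A\ne0$, generated in the strip in a group whose responses all had probability at least $\tau$. Either it is "early" (response 0 or 1, generated at $X\le W/10$), or it is "late" (response 3 or 4). Its gradient $(g_x,g_y)$ at any point of the strip satisfies the following.*

1. *If it is late, then $|g_y|\le\nu$. If also $X\le3W/2$ or $X\ge7W/2$, then $|g_x|\le\nu$.*
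2. *If it is early and $X\le W/2$, then $|g_y|\le\nu$ and $g_x\ge-\nu$. If also $X\ge W/4$, then $|g_x|\le\nu$.*

*Proof.* The group contains a rejected response. If it contains response 0, then $\tau\le e^{b-X}$ at generation. Hence $X\le W/10$ and $Q\le Ce^{-9W/10}<\tau$, so the rollout is early. If it contains response 4, then $\tau\le e^{X-3W}$. Hence $X\ge2.95W$ and $P_0+P_1+P_2\le Ce^{-0.95W}<\tau$, so the rollout is late.

For $k\ne1$, the response has length one, so $\rho\le P_k/\tau$. For $k=1$, an unclipped rollout has $\rho\le2$.

For a late rollout, (3) gives
$$|g_y|\le C\tau^{-1}P_k(1-Q),\qquad|g_x|\le C\tau^{-1}P_k(1-P_k).$$
If $X\le3W/2$, then $P_k\le e^{-W/2}$. If $X\ge3W/2$, then $1-Q\le Ce^{-W/2}$. If $X\ge7W/2$, then $P_k(1-P_k)\le1-P_4\le Ce^{-W/2}$. This proves part 1.

For an early rollout with $X\le W/2$, we have $Q\le Ce^{-W/2}$, so $|g_y|\le C\tau^{-1}Q\le\nu$. If $k=0$, then $A<0$ and (3) gives $g_x\ge0$. If $k=1$, the sum in (3) lies in $[-3Q,P_0]$, so $g_x\ge-\nu$. In both cases $g_x\le C\tau^{-1}P_0$. For $X\ge W/4$, this is at most $Ce^{-W/5}\le\nu$. ∎

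Ratios of negative-advantage rollouts are not capped in (1), so a scheduler could try to use them to jump to $X=W$. The next proof also rules this out.

**Lemma A.2.** *Let $W$ be large, $\eta\le1$, $TBG\le e^{W/40}$ and $L\le W^2/(\eta\sqrt G)$. Under any scheduler and any rule for drawing prompts, with probability at least $1-5e^{-W/40}$, at each time $t\le T$ at most one prompt has accuracy above $6\delta$.*

*Proof.* With probability at least $1-5\tau TBG\ge1-5e^{-W/40}$, every sampled response had probability at least $\tau$ when generated. We argue deterministically on this event and ignore rollouts with $A=0$. Note that $T\nu\le e^{-W/10}$.

At *time $t$*, the parameter is $\theta_t$ and the buffer is $\mathcal C_{t+1}$, restricted to rounds at most $T$. We prove three statements by induction on $t\le T$.

- **(I1)** $|y_t|\le t\nu$. In particular, $\theta_t$ is in the strip.
- **(I2)** If the buffer holds an early rollout of prompt $i$, then $X_i(t)\le W/2$.
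- **(I3)** Every buffered rollout with response 0 has $\rho\le2$.

They hold at $t=0$. Suppose that they hold at all times before $t$.

*Bounds on one update.* Fix a time $r<t$. Every unclipped rollout with response $k\le3$ has $\rho\le2$, by clipping or by (I3). If it belongs to prompt $j$, then (3) gives $g_x\le8\sqrt G\,s_j$. Rollouts with response 4 have $g_x\le0$. Therefore, for every $i$,
$$X_i(r+1)-X_i(r)\le\sqrt G/2.\tag{5}$$

Suppose that $7/8\le X_i(r)\le W/2$. Each prompt $j<i$ has $X_j\ge7W/2$. By (I2) it has no early rollouts, and its late rollouts have $|g_x|\le\nu$. Each prompt $j\ge i$ has $X_j\le W/2$. Lemma A.1 thus gives $g_x\ge-\nu$ for the whole buffer, so
$$7/8\le X_i(r)\le W/2\quad\Longrightarrow\quad X_i(r+1)-X_i(r)\ge-\nu.\tag{6}$$

If also $X_i(r)\ge W/4$, only early rollouts of prompts $j>i$ can have $g_x>\nu$. These satisfy $g_x\le8\sqrt G\,s_2=\sqrt G/(2W)$. Hence
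$$W/4\le X_i(r)\le W/2\quad\Longrightarrow\quad X_i(r+1)-X_i(r)\le\frac{\eta\sqrt G}{8W}.\tag{7}$$

*Proof of (I1).* By (I2) and Lemma A.1, every buffered rollout has $|g_y|\le\nu$ at every time before $t$.

*Proof of (I2).* Let the early rollout have been generated by $\theta_{t'}$, so that $t-t'<L$ and $X_i(t')\le W/10$. The case $t'=t$ is immediate. Otherwise, the rollout was buffered throughout $[t',t)$, so $X_i\le W/2$ at those times. Apply (5) at the last time in $[t',t)$ with $X_i<W/4$, and apply (7) afterwards. This gives
$$X_i(t)\le\frac W4+\frac{\sqrt G}2+\frac{L\eta\sqrt G}{8W}\le\frac W2.$$

*Proof of (I3).* Let the rollout belong to prompt $i$ and have been generated by $\theta_{t'}$. If $X_i(t')\le1$, its generating probability was at least $1/2$ by (4), so $\rho\le2$.

Otherwise, (I2) and repeated use of (6) give $X_i(r)\ge X_i(t')-(r-t')\nu\ge7/8$ for $t'\le r\le t$. Also $|Y_i(t)-Y_i(t')|\le T\nu$. By (3), $-4\le\partial_X\log P_0\le0$ and $|\partial_Y\log P_0|\le1$. Thus $\rho\le e^{5T\nu}\le2$, which completes the induction.

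The trajectory therefore stays in the strip. There, prompt $i$ has accuracy at most $6\delta$ if $X_i\le1$, by (4). If $X_i\ge4W$, its accuracy is at most $1-P_4\le Ce^{-W}\le6\delta$. Since $X_i=4WX_{i+1}$, at most one $X_i$ lies in $(1,4W)$. ∎

### A.2 Lemmas for Reference Steps

Training on one reference rollout with $A>0$ performs a *reference step*
$$\theta\leftarrow\theta+\eta\,\omega\nabla\log p_q(\theta),\qquad0\le\omega\le2\sqrt G.$$
If the rollout is fresh, then $1/(H\sqrt G)\le\omega\le\sqrt G$. Each $\log p_q$ is concave and $2H$-Lipschitz, being a sum of at most $H$ log-softmax terms.

**Lemma A.3.** *Let $\eta\le1$, and take $N$ reference steps from zero on a $(\gamma,\delta)$-solvable instance. Suppose that the average of $\omega(1-p_q(\theta))$ over these steps is at least $\beta>0$. Then*
$$N\le\frac{C}{\eta\gamma^2\beta^2},$$
*and the final parameter has norm at most $C/(\gamma\beta)$. The margin is needed only for the prompts used.*

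*Proof.* Concavity gives
$$\langle\theta,\nabla\log p_q(\theta)\rangle\le\log p_q(\theta)-\log p_q(0)\le\log(1/\delta).$$
Each step therefore raises $\|\theta\|^2$ by at most $C\eta$.

Let $r_1,r_2,\dots$ be the conditional probabilities of the reference tokens. The margin condition gives
$$\langle u,\nabla\log p_q\rangle\ge\gamma\sum_k(1-r_k)\ge\gamma(1-p_q).\tag{8}$$
The final parameter thus satisfies $\eta\gamma\beta N\le\langle u,\theta\rangle\le\|\theta\|\le\sqrt{C\eta N}$. Both claims follow. ∎

The next lemma is a weighted form of the argument of Shamir and Zhang (2013).

**Lemma A.4.** *Let $f$ be convex and $D$-Lipschitz. Let $w_0,\dots,w_m$ be subgradient descent iterates with step sizes $\alpha_k\in(0,\alpha]$. Then*
$$f(w_m)\le f(w_0)+\alpha D^2\big(1+\log(m+1)\big).$$

*Proof.* Append a step of size $\alpha_m=\alpha$. Set
$$Z_j=\sum_{k=j}^m\alpha_k,\qquad M_j=\frac1{Z_j}\sum_{k=j}^m\alpha_kf(w_k),\qquad E=\frac{\alpha D^2}2.$$
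Summing the inequalities
$$2\alpha_k\big(f(w_k)-f(w_j)\big)\le\|w_k-w_j\|^2-\|w_{k+1}-w_j\|^2+\alpha_k^2D^2$$
over $k=j,\dots,m$ gives $M_j\le f(w_j)+E$. For $j<m$ we have $\alpha_j\le Z_{j+1}$, so
$$M_{j+1}-M_j=\frac{\alpha_j}{Z_{j+1}}\big(M_j-f(w_j)\big)\le\frac{E\alpha_j}{Z_{j+1}}\le2E\log\frac{Z_j}{Z_{j+1}}.$$
Sum over $j$, and use $M_m=f(w_m)$, $M_0\le f(w_0)+E$ and $Z_0/Z_m\le m+1$. ∎

### A.3 Proof of Theorems 5.1 and 5.3

**Lower bound for short buffers.** Take $\mathcal I(2,W)$ without padding, with $W=1/(16\sqrt{17}\gamma)$. Use $\lfloor n/2\rfloor$ copies of its first prompt and $\lceil n/2\rceil$ copies of its second. This instance is $(\gamma,\delta)$-solvable. Copying changes only the law of the prompts, so Lemma A.2 applies.

For $L\le W^2/(\eta\sqrt G)$, with probability at least $1-5e^{-W/40}$, the accuracy stays at most $2/3+6\delta<1-\delta$ for $\lfloor e^{W/40}/(BG)\rfloor$ rounds. Hence $T^*(L)\ge e^{c/\gamma}$.

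**Lower bound for every buffer.** Give each prompt two one-token responses of base probability $1/2$. The accepted response has scalar feature $\gamma$, and the rejected one has feature $0$. All rollout gradients are nonnegative, so $\theta_t$ is nondecreasing and rejected rollouts have $\rho\le1$. Thus $\theta_t\le2\sqrt G\,\eta\gamma t$. Accuracy $1-\delta$ requires $\gamma\theta_t\ge1$, which gives $T^*(L)\ge1/(2\sqrt G\,\eta\gamma^2)$.

**Upper bound for long buffers.** Run the anchor scheduler, at first with permanent anchors. Skipped rounds are not counted as steps.

A repair step has $e^{-f}\le\rho<1$, so it is unclipped. It is a subgradient step on $f$ with step size at most $\eta\sqrt G$. A progress step starts at $f\le0$ and raises $f$ by at most $4H^2\sqrt G\,\eta$. Since $f(0)=0$, every run of repair steps follows a progress step. Lemma A.4 shows that during the first $m$ steps,
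$$f\le4H^2\sqrt G\,\eta\big(2+\log(m+1)\big).$$
For $m\le N_1:=\lfloor1/(\eta\gamma^3)\rfloor$, this is at most $24H^2\sqrt G$, because $\eta\le1/\log(1/\gamma)$.

Each of the first $N_1$ steps therefore has $\omega\ge c$. Each also has $p_q\le1-\delta$. For a progress step this holds by the selection rule, and for a repair step $p_q(\theta)<p_q(0)\le1-\delta$.

By Lemma A.3, any number $N\le N_1$ of completed steps satisfies $N\le N_0:=C/(\eta\gamma^2)$. For small $\gamma$ we have $N_0<N_1$, so the scheduler takes at most $N_0$ steps in total.

In each round before it stops, the scheduler collects a new anchor or takes a step with conditional probability at least $\delta^2/n$. A repair is always available. Otherwise $f\le0$, and some required prompt has both reference probability and failure probability at least $\delta$. It suffices that the first group uses this prompt and begins with the reference followed by a rejected response.

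The expected stopping time is thus at most $(n+N_0)n/\delta^2$. By Markov's inequality, the scheduler succeeds within $T_0=\lceil(n+N_0)n/\delta^3\rceil$ rounds with probability at least $1-\delta$. This proves case 1 of Theorem 5.3. If $L\ge T_0$, no anchor leaves the FIFO buffer during these rounds, so $T^*(L)\le C/(\eta\gamma^2)$.

**Unique accepted responses.** In a repair step, use a fresh reference rollout with $A>0$ from the maximizing prompt, and skip if there is none. The bounds on $f$ and on the number of steps are unchanged. This prompt has $p_q\ge\delta e^{-f}\ge c$, and its failure probability is now $1-p_q\ge\delta$. A repair is therefore available with constant probability in each round. Markov's inequality proves case 2 of Theorem 5.3.

**Upper bound for short buffers.** Use only progress steps, whatever the value of $f$. Lemma A.3 bounds their number by $C/(\eta\gamma^2)$ and gives $\|\theta\|\le C/\gamma$ throughout. Hence $p_q(\theta)\ge\delta e^{-2H\|\theta\|}\ge e^{-C/\gamma}$. Each round before success takes a step with probability at least $e^{-C/\gamma}$, after enlarging $C$. Markov's inequality gives $T^*(L)\le T^*(1)\le e^{C/\gamma}/\eta$. ∎

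### A.4 Proof of Theorem 5.2

For short buffers, Lemma A.2 gives $\Phi(L)\le1/n+6\delta+5e^{-W/40}\le1/n+7\delta$.

For long buffers, use the score (2) and follow the run until $J\ge1-\delta$. Call a prompt *live* if $p_i\ge\delta/2$ and its failure probability is at least $\delta$. Its first-token entropy is then at least $e_0$. Each group yields an eligible rollout of a given live prompt with probability at least $\delta^2/(2n)$.

Since $B\ge C\log T$, a union bound shows that, with probability at least $1-\delta$, every live prompt supplies an eligible rollout in every round up to $T$. We work on this event and prove by induction that
$$p_1(\theta_t)\ge\delta/2.\tag{9}$$
It holds at $t=0$. Assume that it holds at all times before $t$.

**Which rollouts are selected.** We have $p_i(\theta)=p_1((s_i/s_1)\theta)$. Log-concavity and (9) therefore give $p_i\ge\delta/2$ for every $i$. As long as $J<1-\delta$, some prompt is live.

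It follows, round by round, that odd rounds select an eligible rollout with the smallest available prompt index, and even rounds select a previously used rollout. Indeed, every used rollout was generated in an odd round, so its age is odd exactly in even rounds. Its score then exceeds every eligible score. At least one used rollout is available because $L\ge2$.

Round 1 selects a reference of prompt 1, which we call the anchor. It has the strictly largest usage count in each even round up to $L$, so it is selected in all of them.

Every update is thus a reference step, and $y$ is nondecreasing by (3). A distribution on five responses with entropy at least $e_0$ has all its probabilities at most $1-\delta_0$, for some $\delta_0>0$ depending only on $\delta$. Each odd round therefore satisfies
$$\omega(1-p_i)\ge\frac{\delta_0}{H\sqrt G}.\tag{10}$$

**The state when the anchor expires.** Suppose that $t\ge L$. While $X_2\le1$, prompt 2 is live by (4). Until $X_2>1$ or round $L$ ends, only prompts 1 and 2 are selected. By (10) and Lemma A.3 with margin $s_2/\sqrt{17}$, this lasts at most $C'W^2/\eta$ rounds for a constant $C'$. Choose the theorem's constant so that this is less than $L$.

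At the first time with $X_2>1$, we have $X_1>4W$. By (9), prompt 1 has $z_4\le\log(2/\delta)$, so
$$Y_1\ge3X_1-6W-\log(2/\delta)\ge4W.$$
Since $y$ is nondecreasing, $Y_1\ge4W$ from time $L-1$ onward. The identities
$$z_2=\tfrac13z_4+W-\tfrac23Y,\qquad z_3=\tfrac23z_4+W-\tfrac13Y$$
then give $z_2,z_3\le\max(z_1,z_4)-W/3$ for prompt 1. Hence $P_2+P_3\le2e^{-W/3}$. From time $L-1$ onward, prompt 1 is therefore live whenever $p_1\in[\delta/2,\delta]$.

**Closing the induction.** Call a round a *guard round* if it is even and at most $L$, or odd and at least $L$. Of any two consecutive rounds, at least one is a guard round.

A guard round that starts with $p_1\in[\delta/2,\delta]$ trains on prompt 1 with $\omega\ge1/(4H\sqrt G)$. In the even case, the anchor has $\rho\in[1/4,1]$, because $p_1(0)\in[\delta,2\delta]$. In the odd case, prompt 1 is live and its fresh reference is selected.

The function $F=\log p_1$ is 1-Lipschitz by (3). Its Hessian is minus a feature covariance, so it is 1-smooth. Since $\eta\omega\le1$, a step on prompt 1 raises $F$ by at least $\frac12\eta\omega\|\nabla F\|^2\ge0$. By (8) with margin $s_1/\sqrt{17}$, this gain is at least $c\eta$ in the guard rounds just described.

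A step on another prompt lowers $F$ by at most
$$2\sqrt G\,\eta\sqrt{10}\,s_2\le\Delta:=\frac{\sqrt G\,\eta}{W}.$$
For large $W$, we have $\Delta\le c\eta$ and $2\Delta<\log2$.

Let $r\le t$ be the last time with $p_1\ge\delta$. If $r=t$, then (9) holds. Otherwise, round $r+1$ lowers $F$ by at most $\Delta$. Rounds $r+2,\dots,t$ all start with $p_1\in[\delta/2,\delta)$, and among them non-guard rounds outnumber guard rounds by at most one. Hence
$$F(\theta_t)\ge\log\delta-2\Delta\ge\log(\delta/2),$$
which proves (9).

Thus (10) holds in every odd round until success. By Lemma A.3 with margin $s_n/\sqrt{17}$, success occurs within $CW^{2n-2}/\eta\le T$ rounds. Therefore $\varphi(L)\ge(1-\delta)^2\ge1-2\delta$. ∎
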